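# The Least Rejection Area of the Patchwork Technique with Triangular Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patchwork rejection cuts the region under a density into pieces and packs them under a simple hat. We determine the order of the least rejection area when the cuts and the hat are each described by $n$ triangles. The density is assumed to be bounded and piecewise analytic on a bounded interval, with power-type behaviour at the break points. Point reflections and translations either give an exact fit or leave an area of order $n^{-2}$, which a polygonal hat already achieves. With all area-preserving affine maps there are exactly four possibilities: order $n^{-2}$, order $n^{-4}$, order $n^{-5}$, or an exact fit. We give a criterion for each and show that each occurs for a unimodal density. A lower bound of order $n^{-2}$ also holds for the normal density if the patchwork covers three standard deviations on either side of the mean. It extends to binomial, Poisson and hypergeometric histograms whose variance is large in terms of $n$.

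Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Patchwork rejection, lower bounds, scissors congruence, affine length, affine curvature

## 1 Introduction

The expected number of trials of a rejection method is governed by the unused area under its hat. Patchwork methods reduce this area by moving parts of the region under the density $f$ into the empty space. The idea goes back to Minh [11] and Kemp [7]. Stadlober and Zechner [14], [16] use two point reflections to obtain fast beta, binomial, Poisson and hypergeometric generators. The Monty Python method [9] also stretches a piece while keeping its area.

In this paper we ask how far such methods can be improved by using more pieces, better cuts and more general motions. The benchmark is an excess area of $O(n^{-2})$, which hats built from $n$ tangents and secants achieve without any rearrangement (see [6]).

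For the densities of bounded support described in the abstract, point reflections do not improve this order unless they give an exact fit. They never give one for a beta$(p,q)$ density with $p,q>1$. For area-preserving affine maps the first obstruction is

$$\Omega(f)=\int \sqrt[3]{f''(x)}\,dx ,$$

with the real cube root. If $\Omega\neq0$, the least rejection area has order $|\Omega|^3n^{-2}$. If $\Omega=0$, it drops to $O(n^{-4})$, and this happens for a symmetric beta density. Two further obstructions appear at orders $n^{-4}$ and $n^{-5}$. There are no others: a rejection area $o(n^{-5})$ implies that some finite patchwork rejects nothing.

Several geometric ideas are borrowed. Cancellation of convex against concave arcs underlies the work of Dubins, Hirsch and Karush [4] on exact dissections; for affine versions see [5]. Affine length and affine curvature govern the approximation of convex curves by polygons [10], [8]. The measures used below are weighted signatures in the sense of Olver [12], which refine the signature curves of [3]. Our contribution is to show that these measures determine the rate of the best *approximate* dissection. We know of no earlier lower bound for arbitrary triangular cuts and affine motions.

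Section 2 defines the model and proves the lower bound (Theorem 1). Section 3 constructs matching generators and gives the classification (Theorem 2). Specific distributions are treated in Section 4. Appendix A proves a local estimate needed in Section 2.

## 2 Limits of the Patchwork Technique

### 2.1 Patchworks and their invariants

Let $f$ be positive, bounded and integrable on an open interval $I$. Put $G=\{(x,y):x\in I,\ 0<y<f(x)\}$ and write $|\cdot|$ for area. We consider two groups of motions:

- $\mathcal R$ consists of the translations and point reflections $z\mapsto \pm z+b$.
- $\mathcal A$ consists of all affine maps with determinant $\pm1$.

A *patchwork of size $n$* consists of at most $n$ non-overlapping closed triangles $T_i$, motions $g_i$, and a hat $H$ which is a union of at most $n$ non-overlapping triangles. The *pieces* $P_i=g_i(T_i\cap G)$ must lie in $H$ and must not overlap. Null sets are ignored. The *loss* is

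$$W=|H|-\sum_i|P_i| .$$

The patchwork is *complete* if the $T_i$ cover $G$. In that case a uniform point of $H$ which falls in $P_i$ is mapped back by $g_i^{-1}$, and its abscissa is delivered. The expected number of trials is $\alpha_T=1+W/|G|$. If the patchwork is incomplete and the rest of $G$ gets a separate hat, then $\alpha_T\ge 1+W/|G|$. For example, the center part of the continuous method in [14] is an $\mathcal R$-patchwork of size 8.

Let $W_n^{\mathcal R}(f)$ and $W_n^{\mathcal A}(f)$ be the infima of the loss over complete patchworks of size $n$. Rescaling an axis only multiplies them by a constant, so $f$ need not be normalized.

We recall some affine geometry [2]. A graph $y(x)$ with $y''\ne0$ has *affine length* $s$ and *affine curvature* $\kappa$ given by

$$ds=|y''|^{1/3}dx,\qquad \kappa=-\tfrac12u'',\qquad u=|y''|^{-2/3}. \tag{1}$$

Dots denote derivatives with respect to $s$. The curve $\gamma(s)$ satisfies

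$$|\det(\dot\gamma,\ddot\gamma)|=1,\qquad \dddot\gamma=-\kappa\dot\gamma . \tag{2}$$

Hence the function $\kappa(s)$ determines the curve up to a motion in $\mathcal A$. An affine map with determinant $\pm\ell^{-3}$ multiplies $s$ by $\ell^{-1}$ and $\kappa$ by $\ell^2$. From now on the length of a curve always means its affine length.

We call $f$ *tame* if $\int|f''|^{1/3}dx<\infty$ and finitely many points split $I$ into $N$ open intervals with the following properties. On each of them $f$ is analytic and monotone, and either $f''\equiv0$, or

- $f''$ has no zero,
- $\kappa$ does not change sign,
- $\dot\kappa$ has no zero or vanishes identically.

The curved parts of the graph over these intervals are the *basic arcs*.

We call $f$ *regular* if $I$ is bounded and splits into finitely many open intervals on which $f$ is analytic, such that near each end $x_0$ of each interval either $f''\equiv0$ or

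$$f''(x)=t^\beta g(t),\qquad t=|x-x_0|,\quad \beta>-2,\quad g\text{ analytic at }0,\quad g(0)\ne0. \tag{3}$$

Near such an end, $\kappa$ and $\dot\kappa$ are powers of $t$ times analytic functions. So finitely many further cuts show that a regular $f$ is tame. Condition (3) holds automatically at any further cut. Beta densities with $p,q>1$ are regular. The normal density is tame, since its $\kappa$ and $d\kappa/dx$ are rational multiples of $u$.

Let $\Gamma^+$ and $\Gamma^-$ be the unions of the basic arcs with $f''>0$ and $f''<0$. Their lengths $L^\pm$ satisfy $\Omega=L^+-L^-$. We attach a label $\tau$ to each point of $\Gamma^\pm$ in four ways.

| Group | Exponent $j$ | Label $\tau$ | Measures |
|---|---|---|---|
| $\mathcal R$ | 2 | $(f',\lvert f''\rvert)$ | $\nu_R^\pm$ |
| $\mathcal A$ | 2 | $0$ | $\nu_2^\pm$ |
| $\mathcal A$ | 4 | $\kappa$ | $\nu_4^\pm$ |
| $\mathcal A$ | 5 | $(\kappa,\lvert\dot\kappa\rvert)$ | $\nu_5^\pm$ |

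The last column names the images of length on $\Gamma^\pm$ under $\tau$. In particular, $\nu_2^+=\nu_2^-$ means $\Omega=0$.

### 2.2 The lower bound

If the loss is small, most of the graph must face another part of the graph across a thin gap. We first count the gaps and then compare their two sides.

A *cell* is a set $\{a<x<b,\ y_-(x)<y<y_+(x)\}$ with continuous $y_-<y_+$ on $(a,b)$. In a family of disjoint cells, a *gap* is the region between two cells over a maximal open interval on which they are vertical neighbours. Its *sides* are the two graphs that bound it. They may touch or coincide.

**Lemma 1.** (Number of gaps) *Let $f$ be tame. The unused part of the hat of a patchwork of size $n$ consists of at most $Cn$ gaps, where $C$ depends only on $N$. Each side is a segment, or is the image under some $g_i$ of part of a basic arc and has no vertical tangent. The preimages of the curved sides are disjoint. They contain all but finitely many of the points of $\Gamma^+\cup\Gamma^-$ covered by the $T_i$.*

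**Proof.** Consider $k$ disjoint cells inside a large box, and treat the top and bottom of the box as neighbours too. Two cells keep their vertical order over their common range of $x$. As a vertical line moves to the right, a cell creates at most two new pairs of neighbours when it starts and one when it ends. So there are at most $3k+1$ gaps.

Each hat triangle consists of at most two cells. Hence the complement of $H$ in the box splits into $O(n)$ cells with straight sides.

The boundary of $P_i$ lies on $O(N)$ lines and on the images of the basic arcs. These images are disjoint. Each meets a line at most twice and has at most one vertical tangent. Vertical lines through all crossings, ends and points of vertical tangency therefore cut $P_i$ into a number of cells bounded in terms of $N$.

Apply the count to the cells of all pieces together with those of the complement of $H$. The resulting gaps fill the unused part of $H$. Finally, all but finitely many covered points of a basic arc are interior to exactly one $T_i$. With finitely many further exceptions, their images lie on the boundary of exactly one cell of $P_i$ and on the side of the one gap adjoining it there. □

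**Lemma 2.** (Contact across a thin gap) *There are absolute constants $d,\eta_0,c,C>0$ with the following property. Put $J_r=[-rd,1+rd]$. Let a smooth graph $y_1$ with $y_1''>0$ be parametrized by length $s\in[-1,2]$, with $x(0)=0$, $x(1)=1$ and $|\kappa_1|\le1$. Then $y_1$ is defined on $J_3$.*

*Let $y_2$ be smooth on $J_3$. Assume that $y_2$ is linear, or that $y_2''$ has no zero and $\kappa_2$ does not change sign. Assume also that*

$$\eta=\int_{J_3}|y_1-y_2|\,dx\le\eta_0 .$$

*(a) Then $y_2''>0$. The length of $y_2$ is at least $c$ over $[0,1]$ and at most $C$ over $J_2$.*

*(b) Suppose further that $|\kappa_i|,|\dot\kappa_i|\le\eta_0$ and $|\ddot\kappa_i|\le\omega\le1$ on $J_2$ for $i=1,2$. Then at every $x\in[0,1]$ the values of $y'$, $y''$, $ds/dx$, $\kappa$ and $\dot\kappa$ for the two curves differ by at most $C(\eta+\omega)$.*

The proof is in Appendix A. The constants do not depend on the motions, which may stretch the pieces arbitrarily.

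**Theorem 1.** (Lower bound) *Let $f$ be tame and fix a row of the table. Let $K$ be a finite union of compact subarcs of the basic arcs in $\Gamma^+$. Let $\psi$ be 1-Lipschitz with $0\le\psi\le1$, and suppose that*

$$D=\int_K\psi(\tau)\,ds-\int_{\Gamma^-}\psi(\tau)\,ds>0 .$$

*Then for all sufficiently large $n$, every patchwork of size $n$ with motions in the given group whose triangles $T_i$ cover $K$ has loss*

$$W\ge c\,D^{j+1}n^{-j}.$$

*For $\mathcal A$ the constant $c>0$ depends only on $N$. For $\mathcal R$ it may depend on $f$ and $K$. The same holds with $\Gamma^+$ and $\Gamma^-$ interchanged.*

**Proof.** Fix $\varepsilon,\rho>0$ and put $\ell=\varepsilon/n$. Let $E_\rho$ be the set of points within length $\rho$ of an end of their basic arc. Its total length is at most $2N\rho$. Take $\rho$ so small that $E_\rho$ misses $K$. Outside $E_\rho$ the functions $|\kappa|,|\dot\kappa|,|\ddot\kappa|$ have a common bound $M$. All $o(1)$ terms below refer to $n\to\infty$ and are uniform in the patchwork.

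Cut $K$ into *blocks* of length $\ell$. The *triple* of a block is the block extended by $\ell$ at both ends. After omitting length $o(1)$, all triples lie in $K$. We discard three kinds of blocks.

*Step 1: blocks near the end of a side.* By Lemma 1, all but $Cn$ triples are mapped into a single side of a gap. Discard the other blocks. Their total length is at most $C\varepsilon$.

Let the image of a remaining block lie over $[x_0,x_0+h]$. Apply to its gap the map

$$(x,y)\mapsto\big((x-x_0)/h,\ \pm hy/\ell^3\big), \tag{4}$$

with the sign that makes the image of the triple a convex graph $y_1$. Let $y_2$ be the opposite side. The map (4) has determinant $\pm\ell^{-3}$, so $|\kappa_1|\le M\ell^2\le1$ for large $n$. Define $\eta$ as in Lemma 2. A gap has two sides, and almost every point of $K$ lies in at most three triples. Summing over the blocks therefore gives

$$\sum\eta\le 6W/\ell^3 . \tag{5}$$

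*Step 2: blocks at wide gaps.* Discard the blocks with $\eta>\eta_0$. By (5) their total length is at most $CW/\ell^2$.

For each remaining block, Lemma 2(a) shows that $y_2$ is strictly convex. So its part over $[0,1]$ comes from part of a basic arc, which we call the *partner* of the block. One of the two adjoining pieces lies above its convex graph and the other lies below. Since $G$ is locally convex along $\Gamma^-$ and not along $\Gamma^+$, the partner belongs to $\Gamma^-$. Partners of different blocks do not overlap, by Lemma 1.

*Step 3: blocks whose partner is near an end.* Discard a block if the preimage of $y_2$ over $J_2$ meets $E_\rho$. By Lemma 2(a) its partner lies in $E_{\rho+C\ell}$ and has length at least $c\ell$. Hence these blocks have total length at most $CN(\rho+\ell)$.

*Step 4: comparison.* For large $n$, Lemma 2(b) applies to every remaining block with $\omega=M\ell^4$. Put $\theta=\eta+M\ell^4$ and undo (4). At corresponding points of a block $A$ and its partner $B$, the values of $\kappa$ differ by at most $C\theta\ell^{-2}$, and those of $|\dot\kappa|$ by at most $C\theta\ell^{-3}$.

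Motions in $\mathcal R$ preserve $y'$ and $|y''|$, and for them $h/\ell$ lies between positive constants depending on $f$ and $K$. In that case the values of $f'$ and $|f''|$ differ by at most $C\theta$.

In every row of the table the labels thus differ by at most $C\theta\ell^{2-j}$. Using also the estimate for $ds/dx$, we obtain

$$\int_A\psi(\tau)\,ds\le\int_B\psi(\tau)\,ds+C\theta\ell^{3-j}.$$

There are $O(1/\ell)$ blocks, so the terms $M\ell^4$ contribute $O(\ell^{6-j})=o(1)$ in total. Sum over the blocks, use (5), and add the discarded lengths. This gives

$$D\le C_1(\varepsilon+\rho)+C_2W\ell^{-j}+o(1),$$

where $C_1,C_2$ do not depend on $\varepsilon$ or $\rho$. Choose $\varepsilon=D/(4C_1)$ and $\rho\le\varepsilon$. For large $n$ we get $W\ge D\ell^j/(4C_2)$, as claimed. □

## 3 Sampling Method

Let $f$ be regular, and cut its basic arcs into finitely many subarcs. The *tangent triangle* $\Delta_A$ of a subarc $A$ is bounded by its chord and its two end tangents. Since $A$ is monotone, $\Delta_A$ lies in the axis-parallel rectangle spanned by the ends of $A$.

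For $A\subset\Gamma^-$ the piece $\Delta_A\cap G$ is the convex hull of $A$. For $A\subset\Gamma^+$ it is the complement of that hull in $\Delta_A$. The part of $G$ below $\Delta_A$ consists of at most four triangles. These, and the polygons under straight parts of the graph, serve as their own hats and cause no loss.

A subarc may be left *single*, with hat $\Delta_A$ and loss at most $|\Delta_A|$. Alternatively, a subarc of $\Gamma^-$ may be *paired* with one of $\Gamma^+$, so that their pieces share a hat triangle. If a permitted motion maps one subarc onto the other, the two pieces fill a tangent triangle exactly.

Call a subarc of length $\lambda$ *short* if $\lambda^2|\kappa|\le c_0$ on it, where $c_0$ is a sufficiently small absolute constant.

**Lemma 3.** (Loss of single and paired arcs) *Let $f$ be regular.*

*(a) At length $s$ from the nearer end of a basic arc, $|\kappa|=O(s^{-2})$. A subarc of length $\lambda$ that starts at a fixed point, possibly an end, has $|\Delta|=O(\lambda^3)$.*

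*(b) A short subarc of length $\lambda$ has $|\Delta|\le\lambda^3$.*

*(c) Let $A\subset\Gamma^-$ and $B\subset\Gamma^+$ be short and of equal length $\lambda$, with $|\kappa_A(s)-\kappa_B(s)|\le\delta$ for $0<s<\lambda$. Then they can be paired under $\mathcal A$ with loss at most $C\lambda^5\delta$.*

**Proof.** Part (a). By (1) and (3), $s$ has exact order $t^{1+\beta/3}$ and $\kappa=O(t^{-2-2\beta/3})$. The tangent triangle lies in the triangle bounded by the chord, the tangent at $t$ and the vertical line through $x_0$. That triangle has area $\frac t2\int_0^t z^{\beta+1}|g(z)|\,dz=O(t^{\beta+3})$.

Part (b). Apply an affine map with determinant $\pm\lambda^{-3}$ after which $\gamma(0)=0$, $\dot\gamma(0)=(1,0)$ and $\ddot\gamma(0)=(0,1)$. By (2) and Gronwall's inequality, $\gamma$ is within $O(c_0)$ of $(s,s^2/2)$ in $C^2[0,1]$. So its tangent triangle is close to the one with vertices $(0,0),(\frac12,0),(1,\frac12)$, which has area $\frac18$.

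Part (c). Normalize both arcs as in (b) and put $e=\lambda^2\delta$. We may assume $e\le2c_0$. By Gronwall's inequality the two curves are within $O(e)$ of each other in $C^2[0,1]$ (compare [1]). Hence the vertices of their tangent triangles differ by $O(e)$, and so do the areas of their convex hulls. Both curves are graphs with bounded slopes, and their ordinates differ by $O(e)$ where both are defined.

The piece of $A$ now lies above its graph, and the piece of $B$ lies below its graph. Moving the latter down by $Ce$ makes them disjoint. Both then lie in the normalized triangle $\Delta_A$ enlarged about its centroid by a factor $1+O(e)$. Their areas add up to $|\Delta_A|+O(e)$. Undoing the normalization of $A$ gives motions in $\mathcal A$ and loss $O(\lambda^3e)$. □

A choice of $k$ subarcs and of pairs among them gives a complete patchwork of size at most $5k+O(1)$, once the hat triangles are translated apart. It is used as follows.

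**Procedure PRA**

*Set-up.* Choose subarcs and pairs as in the proof of Theorem 2. Store each hat triangle with its one or two pairs $(T_i,g_i)$. Build an alias table [15] for the areas of the hat triangles.

*Generation.*

1. Select a hat triangle with probability proportional to its area, and generate a uniform point $Z$ in it.
2. For each pair stored with it, set $(X,Y)=g_i^{-1}(Z)$. If $(X,Y)\in T_i$ and $Y\le f(X)$, deliver $X$.
3. Go to 1.

The accepted point is uniform on $G$, so the method is exact. A trial takes a bounded number of operations and at most two evaluations of $f$.

**Theorem 2.** (Least rejection area) *Let $f$ be regular. As $n\to\infty$ the following holds.*

1. *If $\Omega\neq0$, then $c|\Omega|^3n^{-2}\le W_n^{\mathcal A}\le C|\Omega|^3n^{-2}$ for large $n$. Here $c>0$ depends only on $N$, and $C$ is absolute.*
2. *If $\Omega=0$ and $\nu_4^+\ne\nu_4^-$, then $W_n^{\mathcal A}=\Theta(n^{-4})$.*
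3. *If $\nu_4^+=\nu_4^-$ and $\nu_5^+\ne\nu_5^-$, then $W_n^{\mathcal A}=\Theta(n^{-5})$.*
4. *If $\nu_5^+=\nu_5^-$, then some complete $\mathcal A$-patchwork has loss zero.*
5. *If $\nu_R^+\ne\nu_R^-$, then $W_n^{\mathcal R}=\Theta(n^{-2})$. Otherwise some complete $\mathcal R$-patchwork has loss zero.*

**Proof.** Two different finite measures are distinguished by a 1-Lipschitz function with values in $[0,1]$. Exhausting the side with the larger integral by compact sets $K$, we get all lower bounds from Theorem 1. In part 1 take $\psi=1$ and $D\ge|\Omega|/2$. It remains to construct the patchworks.

*Part 2.* Only $L^+=L^-$ is used. Lay the basic arcs of $\Gamma^+$ end to end, do the same for $\Gamma^-$, and cut both rows wherever either has an end. This gives finitely many pairs of arcs of equal length. Halve them. By Lemma 3(a), each pair of halves can be parametrized by $s\in(0,b]$ so that $|\kappa|\le Cs^{-2}$ on both.

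Cut at $s_i=b(i/k)^2$ for $i_0\le i\le k$. The subarc $[s_i,s_{i+1}]$ has length $O(i/k^2)$, and $|\kappa|=O((k/i)^4)$ on it. It is therefore short if the constant $i_0$ is large enough. Pair corresponding subarcs. By Lemma 3(c) the loss is at most

$$C\sum_{i<k}(i/k^2)^5(k/i)^4=O(k^{-4}).$$

The initial subarcs $(0,s_{i_0}]$ are left single and lose $O(k^{-6})$. The size is $O(k)$.

*Part 1.* Set aside finitely many arcs of total length $|\Omega|$ from the longer of $\Gamma^\pm$, and put $\lambda=|\Omega|/k$. Remove a subarc of length $C\lambda$ at each of their ends. If $C$ is large, the rest splits into $k+O(1)$ short subarcs of length at most $\lambda$. Leave all these subarcs single. The loss is at most $|\Omega|\lambda^2+O(\lambda^3)$.

The remaining parts of $\Gamma^+$ and $\Gamma^-$ have equal length. The construction of part 2 treats them with $O(k^{3/4})$ subarcs and loss $O(k^{-3})$. For large $k$ the size is at most $6k$, and the loss is at most $(1+o(1))|\Omega|^3k^{-2}$.

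*Part 3.* The atoms of $\nu_4^\pm$ come exactly from the basic arcs of constant curvature. So for each value of $\kappa$ these arcs have the same total length on both sides. By (2) they can be cut and paired without loss.

On every other basic arc $\kappa$ is strictly monotone. These arcs induce the same atomless measure $\nu$ on both sides, say of mass $L$. Let $Q$ be its quantile function on $(0,L)$. Lemma 3(a) gives $\nu(|\kappa|\ge z)\le Cz^{-1/2}$, and hence

$$|Q(t)|\le C\min(t,L-t)^{-2}.$$

We treat $t\le L/2$; the other half is symmetric. Put $t_i=\frac L2(i/k)^2$ and $q_i=Q(t_k)-Q(t_i)$. Then $0\le q_i\le C(k/i)^4$.

The set where $Q(t_i)<\kappa<Q(t_{i+1})$ meets each basic arc in at most one subarc. It has length $t_{i+1}-t_i=O(i/k^2)$ on each side. Cut it into at most $N$ pairs of subarcs of equal length. As in part 2, these are short for $i\ge i_0$. Within each pair the curvatures differ by at most $q_i-q_{i+1}$. Lemma 3(c) and summation by parts bound the loss by

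$$Ck^{-10}\sum_{i=i_0}^{k-1}i^5(q_i-q_{i+1})\le Ck^{-10}\Big(i_0^5q_{i_0}+5\sum_{i=i_0+1}^{k-1}i^4q_i\Big)=O(k^{-5}).$$

The set where $\kappa<Q(t_{i_0})$ consists of subarcs of length $O(k^{-2})$ at ends of basic arcs. Left single, they lose $O(k^{-6})$. The size is again $O(k)$.

*Part 4.* Treat the arcs of constant curvature as in part 3. Cut the $\kappa$-axis at the finitely many limits of $\kappa$ at ends of basic arcs. Let $J$ be one of the resulting open intervals. Each remaining basic arc either has no curvature value in $J$, or contains one *branch* which $\kappa$ maps bijectively onto $J$.

On a branch we have $|\dot\kappa|=\phi(\kappa)$, with $\phi$ positive and analytic on $J$. The branch contributes the measure $d\kappa/\phi(\kappa)$ on the graph of $\phi$. Two different analytic functions agree on at most a countable set. So $\nu_5^+=\nu_5^-$ forces each $\phi$ to occur equally often in $\Gamma^+$ and $\Gamma^-$.

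Orient the branches so that $\kappa$ increases. Two branches with the same $\phi$ solve $\dot\kappa=\phi(\kappa)$, so they have the same $\kappa(s)$ up to a shift of $s$. By (2) they are congruent under $\mathcal A$ and can be paired without loss.

*Part 5.* Leaving all subarcs single, as in part 1, gives loss $O(n^{-2})$ without any motion. If $\nu_R^+=\nu_R^-$, repeat the argument of part 4 with the strictly monotone function $f'$ in place of $\kappa$ and with $|f''|=\phi(f')$. A branch now contributes $\phi(v)^{-2/3}dv$, where $v=f'$. The branches thus fall into pairs with $f_1''=\phi(f_1')$ and $f_2''=-\phi(f_2')$ over the same range of slopes. The function $-f_2(-x)$ solves the first equation, so its graph is a translate of that of $f_1$. Each pair is therefore congruent under $\mathcal R$. □

**Remarks**

(i) Under $\mathcal A$ the hat may be taken uniform. Map each hat triangle to an isosceles triangle of height 2. Cut off its top at height 1, halve the top, and fold the halves down by point reflections. The resulting rectangles of height 1 are placed side by side. The size grows by a constant factor.

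(ii) The upper bounds concern the number of trials. We make no claim about running times or the probability of immediate acceptance.

(iii) The lower bounds do not cover nonlinear maps, curved cuts, curved hats over the rearranged part, or mixtures that use several rescaled copies of the same region.

## 4 Applications

### Continuous distributions

We use two simple estimates. If $f'$ changes by $v$ along a convex or concave arc over an interval of width $w$, then the length $L$ of the arc satisfies

$$|v|\,\big(\sup|f''|\big)^{-2/3}\le L\le |v|^{1/3}w^{2/3}. \tag{6}$$

The left inequality is pointwise, and the right one is Hölder's.

**Theorem 3.** (Beta distribution) *Let $f$ be the beta$(p,q)$ density with $p,q>1$.*

*(a) For all such $p,q$ we have $W_n^{\mathcal R}=\Theta(n^{-2})$.*

*(b) If $\Omega\ne0$, then $W_n^{\mathcal A}=\Theta(n^{-2})$. If $\Omega=0$, then $W_n^{\mathcal A}=O(n^{-4})$, and this order is exact provided $(p-1)(q-1)\ne1$.*

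*(c) For some $p=q\in(3,6)$ we have $W_n^{\mathcal A}=\Theta(n^{-4})$.*

**Proof.** Take $f=x^a(1-x)^b$ with $a=p-1$ and $b=q-1$. Then

$$f''=x^{a-2}(1-x)^{b-2}\big[a(a-1)(1-x)^2-2abx(1-x)+b(b-1)x^2\big].$$

The bracket is negative on $(0,1)$ if $a,b\le1$. Otherwise its discriminant $4ab(a+b-1)$ is positive. So all zeros of $f''$ in $(0,1)$ are simple.

*Part (a).* At the mode $m$ we have $f''(m)<0$. Hence $\nu_R^-$ has mass arbitrarily close to $(0,|f''(m)|)$, both at positive and at negative slopes. On $\Gamma^+$, positive slopes can tend to 0 only as $x\to0$, and negative ones only as $x\to1$. If $f'$ tends to 0 at an end while $f''$ tends to a finite nonzero limit, the exponent at that end is 2. So $\nu_R^+=\nu_R^-$ would force $a=b=2$ and $f''(0)=|f''(m)|$. But for $a=b=2$ these values are 2 and 1. Theorem 2.5 now applies.

*Part (b).* By Theorem 2 it suffices to show that $\nu_4^+\ne\nu_4^-$ when $ab\ne1$. At an end of type (3), formula (1) gives

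$$s^2\kappa\to\Lambda(\beta+2),\qquad \Lambda(a)=\frac{(2-a)(2a-1)}{(a+1)^2}=\frac{9a}{(a+1)^2}-2 .$$

As $z\to\infty$, such an end contributes $(\sqrt{\max(\Lambda,0)}+o(1))z^{-1/2}$ to the length of $\{\kappa>z\}$. It contributes $(\sqrt{\max(-\Lambda,0)}+o(1))z^{-1/2}$ to the length of $\{\kappa<-z\}$.

An inflection point gives the same leading terms to $\Gamma^+$ and $\Gamma^-$. Other interior cuts have $\beta=0$ and give none. The end $x=0$ has $\beta=a-2$, except that $\beta=0$ when $a=1$. It therefore gives a nonzero leading term exactly when $a\notin S=\{\frac12,1,2\}$. This term belongs to $\Gamma^+$ if $a>1$ and to $\Gamma^-$ if $a<1$. The same holds for $b$ at $x=1$.

Suppose $\nu_4^+=\nu_4^-$. Then either $a,b\in S$, or $a$ and $b$ lie on opposite sides of 1 with $\Lambda(a)=\Lambda(b)$. The second alternative forces $ab=1$. In the first, three cases with $ab\ne1$ remain.

- If $a,b\le1$, then $L^+=0<L^-$.
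- If $\{a,b\}=\{1,2\}$, we may take $f''=2-6x$ on $(0,1)$, so $L^+<L^-$.
- If $a=b=2$, rescale so that $f''=3x^2-1$ on $(-1,1)$. Over $(0,1)$ the concave part has length $3^{-1/2}\int_0^1(1-t^2)^{1/3}dt\ge\pi/(4\sqrt3)>0.45$. By (6) the convex part has length at most $(2/\sqrt{27})^{1/3}(1-3^{-1/2})^{2/3}<0.41$.

In each case the total masses differ, a contradiction.

*Part (c).* We have just seen that $\Omega<0$ for $p=q=3$. For $p=q=6$ rescale to $f=(1-x^2)^5$ and consider $0<x<1$. The inflection point is $\frac13$, where $|f'|=v=\frac{10}3(\frac89)^4>2.08$. On the convex part the maximum of $f''$ is $M=f''(3^{-1/2})=\frac{160}{27}$. By (6) the convex length is at least $vM^{-2/3}$, and the concave length is at most $v^{1/3}3^{-2/3}$. Since $v>M/3$, we get $\Omega>0$.

By dominated convergence, $\Omega$ is continuous along $3\le p=q\le6$. So it has a zero there, and (b) applies. □

**Example.** (Order $n^{-5}$) Fix a small $h>0$. Let $A$ solve (2) with $\kappa(s)=s$ on $[0,2h]$, and let $B$ solve it with $\kappa(s)=2s$ on $[0,h]$. Both arcs are short. Put $a=|\Delta_A|$ and $w=2|\Delta_B|/a$.

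Triangles of equal area are congruent under $\mathcal A$, with any prescribed correspondence of vertices. Place $A$ with ends $(\pm1,a)$ and with its end tangents meeting at $(0,2a)$. Place $B$ with ends $(1,a)$ and $(2+w,0)$ and with its end tangents meeting at $(2,0)$. Add the mirror image of $B$ in the vertical axis.

The three arcs form the graph of a regular, symmetric, unimodal $C^1$ function. Both $\nu_4^+$ and $\nu_4^-$ equal Lebesgue measure on $[0,2h]$. However, $|\dot\kappa|$ is 2 on $\Gamma^+$ and 1 on $\Gamma^-$. Hence $W_n^{\mathcal A}=\Theta(n^{-5})$.

For $f=1+\cos x$ on $(-\pi,\pi)$, the reflections at the two inflection points give loss zero. Thus every case of Theorem 2 occurs for a unimodal density.

**Theorem 4.** (Normal distribution) *There is $c>0$ with the following property. For every $n$, each $\mathcal A$-patchwork of size $n$ for the standard normal density $\varphi$ that covers the region over $[-3,3]$ has loss at least $cn^{-2}$.*

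**Proof.** Take $f=e^{-x^2/2}$. By (6) the length over $(0,1)$ is at most $e^{-1/6}<0.85$. The maximum of $f''$ is $2e^{-3/2}$, so the length over $(1,3)$ is at least

$$(e^{-1/2}-3e^{-9/2})(2e^{-3/2})^{-2/3}>0.98 .$$

By symmetry, Theorem 1 applies with $j=2$, $\psi=1$ and a set $K$ over $1<|x|<3$. This proves the claim for $n\ge n_0$. A smaller patchwork is also one of size $n_0$, so the claim holds for all $n$ after decreasing $c$. □

### Discrete distributions

A histogram with finitely many bars is a polygon, so a lower bound requires the variance to be large in terms of $n$. We use the local limit theorem. For sums $X$ of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$,

$$\sup_k\big|\sigma P(X=k)-\varphi((k-\mu)/\sigma)\big|\le C/\sigma \tag{7}$$

with an absolute constant $C$ (see [13]). This class contains the binomial and hypergeometric distributions, and (7) passes to their Poisson limits.

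**Corollary.** (Binomial, Poisson and hypergeometric distributions) *There are $c'>0$ and numbers $\sigma_0(n)$ with the following property. For any of these distributions with $\sigma\ge\sigma_0(n)$, each $\mathcal A$-patchwork of size $n$ that covers the histogram over $[\mu-3\sigma,\mu+3\sigma]$ has loss at least $c'n^{-2}$. Hence $\alpha_T\ge1+c'n^{-2}$, whatever separate hats are used for the tails.*

**Proof.** Standardize the histogram by an area-preserving change of coordinates. Let $c$ be the constant of Theorem 4. Choose $z\ge3$ and $0<\varepsilon\le\frac1{10}$ so that the region $G'$ under $(1-\varepsilon)\varphi$ over $[-z,z]$ has area at least $1-c/(20n^2)$. By (7), $G'$ lies under the histogram when $\sigma$ is large.

Clip each $T_i$ to the strip $|x|\le z$, which gives at most three triangles, and keep the motions and the hat. This is a patchwork of size $3n$ for $(1-\varepsilon)\varphi$, with loss at most $W+c/(20n^2)$. By Theorem 4 and vertical scaling its loss is at least $(1-\varepsilon)c/(9n^2)\ge c/(10n^2)$. Hence $W\ge c/(20n^2)$. □

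## A Appendix

**Proof of Lemma 2.** All constants are absolute. On the first curve put $\xi=\dot x=(y_1'')^{-1/3}>0$. By (2), $\ddot\xi=-\kappa_1\xi$. So $r=\dot\xi/\xi$ is finite on $[-1,2]$ and satisfies $\dot r\le1-r^2$.

Wherever $|r|\ge3$, the derivative of $1/r$ is at least $\frac89$. If $r\le-3$ at some point, $1/r$ would reach zero within length $\frac38$ to the right. If $r\ge3$, the same would happen to the left. Hence $|r|<3$ on $[-\frac12,\frac32]$.

Since $\int_0^1\xi\,ds=1$, we get $e^{-5}\le\xi\le e^5$ on that interval. With $d=e^{-5}/6$, the function $y_1$ is defined on $J_3$, and $c\le y_1''\le C$ there.

*Part (a).* For a smooth $\chi$ supported in the interior of $J_3$, integration by parts gives

$$\Big|\int\chi y_2''\,dx-\int\chi y_1''\,dx\Big|\le\eta\max|\chi''| . \tag{8}$$

Apply (8) to translates of a fixed nonnegative bump of integral 1 and width less than $d$, and take $\eta_0$ small. Every interval of width $d$ in $J_3$ then contains a point with $y_2''\ge c$ and a point with $y_2''\le C$. In particular $y_2''>0$ throughout. For $u_2=(y_2'')^{-2/3}$, every such interval contains a point with $u_2\le C$ and a point with $u_2\ge c$.

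Next apply (8) to a fixed nonnegative $\chi$ equal to 1 on $J_2$. This gives $\int_{J_2}y_2''\,dx\le C$. By Hölder's inequality the length of $y_2$ over $J_2$ is at most $C$.

Since $u_2''=-2\kappa_2$ does not change sign, $u_2$ is convex or concave. If it is convex, the bounds $u_2\le C$ at a point on either side of $J_2$ give $u_2\le C$ on $J_2$. If it is concave, choose $x_0\in[0,1]$ with $u_2(x_0)\le C$. Positivity on $J_3$ then gives

$$u_2(x_0)\ge\frac{3d}{1+6d}\,u_2(x)\qquad\text{for all }x\in J_3 .$$

In both cases $u_2$ is bounded on $J_2$ by an absolute constant. So the length $\int_0^1u_2^{-1/2}dx$ is at least $c$.

*Part (b).* We have $u_2\ge c$ at a point of $[-2d,-d]$ and at a point of $[1+d,1+2d]$. Between them $|u_2''|\le2\eta_0$. For small $\eta_0$ this gives $u_2\ge c/2$ on $[0,1]$.

Thus $u_1$ and $u_2$ lie between positive constants on $[0,1]$. The derivatives $u_i''=-2\kappa_i$ and $u_i'''=-2\dot\kappa_iu_i^{-1/2}$ are bounded, and hence so is $u_i'$. It follows that both vectors $(y_i'',y_i''',y_i^{(4)},y_i^{(5)})$ stay in a fixed compact box on which the first coordinate is positive.

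Written out, (1) reads

$$\kappa=\tfrac13(y'')^{-5/3}y^{(4)}-\tfrac59(y'')^{-8/3}(y''')^2 .$$

Applying $d/ds=(y'')^{-1/3}d/dx$ twice gives

$$y^{(6)}=F(y'',y''',y^{(4)},y^{(5)})+3(y'')^{7/3}\ddot\kappa ,$$

where $F$ is a fixed function, smooth for $y''>0$. So $w=y_1-y_2$ satisfies, on $[0,1]$,

$$\|w^{(6)}\|_\infty\le C\big(\|w\|_{C^5}+\omega\big).$$

For every $\epsilon>0$ we have the standard interpolation inequality

$$\|w\|_{C^5}\le\epsilon\|w^{(6)}\|_\infty+C_\epsilon\|w\|_{L^1}.$$

It follows from Taylor's formula on short subintervals and the equivalence of norms on polynomials of degree at most 5. Taking $\epsilon=1/(2C)$ yields $\|w\|_{C^5}\le C'(\eta+\omega)$. This covers $y'$ and $y''$. The quantities $ds/dx$, $\kappa$ and $\dot\kappa$ are Lipschitz functions on the box, which completes the proof. □
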